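# A Short Proof of the Convergence Rates for Flat-Top Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias and variance theorems of McMurry and Politis for fixed design regression with a flat-top kernel are derived from one elementary lemma. Applied to the values of the regression function, the lemma gives the bias at an interior point; applied to the smoothing weights themselves, it gives the variance. As in the original proofs, the kernel is taken to decay faster than every power. We show that this property does not follow from the original definition of the kernel, and that the bias theorem holds for exactly those flat-top kernels which have it.

## 1 Introduction

Consider observations $Y_i=r(x_i)+\epsilon_i$ taken at fixed points $0<x_1<\dots<x_n<1$, where $r$ is an unknown smooth function and the errors are centered and uncorrelated. Cut the unit interval at the midpoints $s_i=(x_i+x_{i+1})/2$, $1\le i<n$, and put $s_0=0$, $s_n=1$. Given a kernel $K$ and a bandwidth $h>0$, Gasser and Müller [2] estimate $r(x)$ by

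$$\hat r_h(x)=\sum_{i=1}^n w_iY_i,\qquad w_i=\frac1h\int_{s_{i-1}}^{s_i}K\left(\frac{x-u}{h}\right)du. \tag{1}$$

McMurry and Politis [5] studied (1) for kernels whose Fourier transform is smooth and equal to 1 near the origin, following work on density estimation by Devroye [1] and by Politis and Romano [7]. Their main theorem says that one such kernel gives bias $O(1/n)+O(h^k)$ whenever $r$ has $k$ continuous derivatives, whatever $k$ may be. A companion theorem shows that the variance keeps its usual order $1/(nh)$.

The two theorems have separate proofs in [5]. For the bias, $r$ is extended smoothly to the real line, the sum is replaced by an integral, two tail integrals are bounded, and the remaining convolution is estimated in the frequency domain. That last step needs $|s|^k$ times the Fourier transform of $r$ to be integrable, which is more than $k$ continuous derivatives provide. The variance calculation is longer, and involves three remainder sums and two further tail integrals.

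The shortest alternative we know is the classical one. It bounds the bias by Taylor's theorem and the vanishing moments of $K$, and compares the variance with a Riemann sum; see [2], Hart [3, Chapter 3], and, for the Taylor argument, Tsybakov [9, Section 1.2]. For a kernel of unbounded support, the region away from $x$ must also be controlled. Skorski [8] treats this issue for density estimates, and McMurry and Politis [6] treat flat-top regression with random design under local smoothness.

Our proof rests on the observation that the mean and the variance of (1) are sums of the same form $\sum a_iw_i$, with $a_i=r(x_i)$ in the first case and $a_i$ proportional to $w_i$ in the second. Any such sum is exactly the integral of a step function against the kernel. One pointwise bound on this step function, checked only near $x$, accounts at once for the discretization, the smoothing, and the edges. Thus $r$ is never extended or transformed, no tail integral is estimated, and the variance needs no Riemann sum analysis of its own. The use of Taylor's theorem is classical, and the passage from a local polynomial approximation to a global bound is familiar from the wavelet theory of pointwise regularity; see Jaffard [4]. What we contribute is the reduction of both theorems to a single such bound.

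Section 2 states the results, and Section 3 explains why the decay assumed of $K$ costs the bias theorem no generality. The proofs are collected in Section 4.

## 2 Convergence Rates

Throughout, $x\in(0,1)$ is fixed. Implied constants may depend on $x$, $k$, the kernel and the model, but not on $n$ or $h$. The first three assumptions and the definition are those of [5], and results 1–4 are numbered as they are there.

**Assumption 1** *For some positive Lipschitz density $f$ on $[0,1]$, with distribution function $F$, the design satisfies $F(x_i)=(i-1/2)/n$ for $i=1,\dots,n$.*

**Assumption 2** *$E\epsilon_i=0$, $E\epsilon_i^2=\sigma^2$, and $E\epsilon_i\epsilon_j=0$ for $i\ne j$.*

**Assumption 3** *The derivative $r'$ exists and is bounded and continuous on $(0,1)$.*

**Definition 1** Let $\lambda$ be a real, even, infinitely differentiable function which equals 1 near the origin and satisfies $\int(1+|s|)|\lambda(s)|\,ds<\infty$. The associated flat-top kernel is

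$$K(z)=\frac1{2\pi}\int_{-\infty}^\infty\lambda(s)e^{-isz}\,ds.$$

Such a kernel is real and even, and both $K$ and $K'$ are bounded. The proofs of Theorems 1 and 2 in [5] also use the following property, which we list explicitly.

**Assumption 4** *For every $m>0$, $K(z)=O(|z|^{-m})$ as $|z|\to\infty$.*

In all the results below, $K$ is a flat-top kernel.

**Theorem 1** *Under Assumptions 1, 2 and 4, as $n\to\infty$ and $h\to0$,*

$$\operatorname{Var}(\hat r_h(x))=\frac{\sigma^2}{nhf(x)}\int_{-\infty}^\infty K^2(z)\,dz+O\left(\frac1n\right)+O\left(\frac1{n^2h^2}\right).$$

The last term is smaller than the $O(1/(n^2h^3))$ of [5], and the condition $n^2h^3\to\infty$ imposed there is not needed. The first term dominates whenever $nh\to\infty$, as it does for compactly supported kernels [3]. The main theorem concerns the bias.

**Theorem 2** *Under Assumptions 1–4, if $r$ has $k\ge1$ continuous derivatives on $(0,1)$, then*

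$$E[\hat r_h(x)]-r(x)=O(1/n)+O(h^k).$$

*For infinitely differentiable $r$, the second term may be replaced by $o(h^m)$ as $h\to0$, for any $m>0$.*

Derivatives of $r$ beyond the first are allowed to be unbounded near 0 and 1. Adding the squared bias to the variance gives the mean squared error.

**Corollary 3** *Under the hypotheses of Theorems 1 and 2,*

$$\operatorname{MSE}(\hat r_h(x))=\frac{\sigma^2}{nhf(x)}\int_{-\infty}^\infty K^2(z)\,dz+O\left(\frac1n\right)+O\left(\frac1{n^2h^2}\right)+O(h^{2k}).$$

For completeness we also prove asymptotic normality. It does not require Assumption 4, and the condition $nh^2\to\infty$ of [5] can be weakened.

**Theorem 4** *Let Assumptions 1 and 2 hold with $\sigma>0$, and let the errors be independent with $E|\epsilon_i|^3\le B$ for a constant $B$. If $h\to0$ and $nh\to\infty$, then*

$$\frac{\hat r_h(x)-E[\hat r_h(x)]}{\sqrt{\operatorname{Var}(\hat r_h(x))}}\xrightarrow{\mathcal D}N(0,1).$$

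## 3 Tails of a Flat-Top $C^\infty$ Kernel

If every derivative of $\lambda$ is integrable, then integration by parts gives $2\pi|z|^m|K(z)|\le\int|\lambda^{(m)}|$ for each integer $m\ge0$, so Assumption 4 holds. This covers every compactly supported $\lambda$, including the family constructed in [5, Section 3].

In [5], rapid decay is inferred from the smoothness of $\lambda$ alone. That inference is not valid, and no proof of the bias theorem can do without the decay.

**Proposition 5** *(i) Suppose that a flat-top kernel satisfies the conclusion of Theorem 2 for $r\equiv1$, $x=1/2$ and every $k$. Then it satisfies Assumption 4.*

*(ii) There is a flat-top kernel with $\int K^2=\infty$. In particular, it violates Assumption 4.*

For the kernel in (ii), the variance formula has an infinite leading term, and the bias bound fails by (i). So Theorems 1 and 2 of [5] are false if read with no condition on the tails. Together, Theorem 2 and part (i) show that the bias theorem holds for a flat-top kernel if and only if Assumption 4 does. Proposition 5 is not used in the other proofs.

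## 4 Technical Proofs

The letter $C$ denotes positive constants independent of $n$, $h$, $i$ and $u$. Put $I_i=[s_{i-1},s_i)$ and $W(u)=h^{-1}K((x-u)/h)$, so that $x_i\in I_i$ and $w_i=\int_{I_i}W$. Since $f$, $1/f$ and $K$ are bounded, the cell lengths and the weights satisfy

$$\frac1{Cn}\le|I_i|\le\frac Cn,\qquad |w_i|\le\frac C{nh}. \tag{2}$$

Let $\delta=\frac12\min(x,1-x)$ and $J=[x-\delta,x+\delta]\subset(0,1)$.

**Lemma 6** *Let Assumption 4 hold, fix $k\ge1$ and $A>0$, and let $\eta\ge0$. Suppose that the numbers $a_1,\dots,a_n$ and the continuous function $G$ satisfy $|a_i|\le A$, $|G(u)|\le A(1+|u-x|^k)$ on $\mathbb R$, and*

$$|a_i-G(u)|\le A(\eta+|u-x|^k)\qquad\text{for } u\in I_i\cap J. \tag{3}$$

*Then, with a constant depending only on $A$, $k$, $\delta$ and $K$,*

$$\sum_{i=1}^n a_iw_i=\int_{-\infty}^\infty G(u)W(u)\,du+O(\eta+h^k).$$

PROOF: Let $a(u)$ equal $a_i$ on $I_i$ and 0 outside $[0,1)$, so that $\sum a_iw_i=\int aW$. We have

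$$|a(u)-G(u)|\le C(\eta+|u-x|^k)\qquad\text{for all real }u.$$

On $J$ this is (3). Off $J$ the left side is at most $A(2+|u-x|^k)$, and $2\le2\delta^{-k}|u-x|^k$. Integrating against $|W|$ and substituting $u=x-hz$ gives

$$\left|\int(a-G)W\right|\le C\int(\eta+h^k|z|^k)\,|K(z)|\,dz=O(\eta+h^k).\qquad\square$$

PROOF OF THEOREM 1: We apply the lemma with

$$a_i=nhw_i,\qquad G(u)=\frac1{f(x)}K\left(\frac{x-u}h\right),\qquad k=1,\qquad\eta=\frac1{nh}.$$

The function $G$ is bounded, and so are the $a_i$, by (2). Take $h\le1$, and $n$ so large that $J$ meets neither $I_1$ nor $I_n$. For $1<i<n$ we have $x_{i+1}-x_{i-1}=2|I_i|$, so the mean value theorem gives points $\xi,\zeta\in[x_{i-1},x_{i+1}]$ with

$$\frac2n=F(x_{i+1})-F(x_{i-1})=2|I_i|f(\xi),\qquad hw_i=|I_i|\,K\left(\frac{x-\zeta}h\right).$$

Hence $a_i=K((x-\zeta)/h)/f(\xi)$. The functions $K$ and $1/f$ are bounded and Lipschitz, and $\xi$ and $\zeta$ lie within $C/n$ of any $u\in I_i$. For such $u$,

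$$|a_i-G(u)|\le C\left(\frac{|\zeta-u|}h+|\xi-x|\right)\le C\left(\frac1{nh}+|u-x|\right),$$

which is (3). The lemma yields

$$nh\sum_{i=1}^nw_i^2=\frac1{f(x)}\int K^2+O\left(\frac1{nh}+h\right).$$

Since $\operatorname{Var}(\hat r_h(x))=\sigma^2\sum w_i^2$, multiplication by $\sigma^2/(nh)$ finishes the proof. $\square$

PROOF OF THEOREM 2: Take $a_i=r(x_i)$ and $\eta=1/n$, and let $G$ be the Taylor polynomial of $r$ at $x$ of order $k-1$. The $a_i$ are bounded, and $|G(u)|\le C(1+|u-x|^k)$. Since $r$ is Lipschitz and $r^{(k)}$ is bounded on $J$, for $u\in I_i\cap J$ we have

$$|a_i-G(u)|\le|r(x_i)-r(u)|+|r(u)-G(u)|\le C\left(\frac1n+|u-x|^k\right).$$

The lemma gives $E[\hat r_h(x)]=\int GW+O(1/n+h^k)$.

As $\lambda$ and $K$ are continuous and integrable, Fourier inversion gives $\lambda(s)=\int K(z)e^{isz}\,dz$. Differentiating at $s=0$, which Assumption 4 permits, shows that $\int K=1$ and $\int z^jK(z)\,dz=0$ for all $j\ge1$. Because $G$ is a polynomial,

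$$\int GW=\int G(x-hz)K(z)\,dz=G(x)=r(x).$$

For the last assertion, choose $k>m$. $\square$

PROOF OF THEOREM 4: The kernel is continuous and not identically zero, so on some interval $[\alpha,\beta]$ it has constant sign and $|K|\ge\gamma>0$. By (2), once $h$ is small and $nh$ is large, the interval $[x-h\beta,x-h\alpha]$ contains at least $nh/C$ whole cells, each with $|w_i|\ge\gamma/(Cnh)$. Thus $\sum w_i^2\ge1/(Cnh)$, and by (2) again,

$$\frac{\sum E|w_i\epsilon_i|^3}{\left(\sum\operatorname{Var}(w_i\epsilon_i)\right)^{3/2}}\le\frac{B\max_i|w_i|}{\sigma^3\left(\sum w_i^2\right)^{1/2}}\le\frac C{\sqrt{nh}}\to0.$$

Liapunov's theorem states that standardized sums of independent centered variables converge in law to $N(0,1)$ when the ratio on the left tends to zero. $\square$

PROOF OF PROPOSITION 5: (i) Put $T(t)=2\int_0^tK(z)\,dz-1$. For $r\equiv1$ and $x=1/2$, the bias is exactly $T(1/(2h))$. This does not depend on $n$, which may be taken as large as we please, so the hypothesis gives $T(t)=O(t^{-k})$ as $t\to\infty$, for every $k$. We now use Landau's familiar argument for bounding an intermediate derivative. By Taylor's theorem, for $\tau>0$,

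$$2\tau|K(t)|\le|T(t+\tau)|+|T(t)|+\tau^2\sup|K'|.$$

The choice $\tau=t^{-k/2}$ gives $K(t)=O(t^{-k/2})$. Since $K$ is even and $k$ is arbitrary, Assumption 4 follows.

(ii) Let $\lambda_0\ge0$ be even, infinitely differentiable, supported in $[-1,1]$ and equal to 1 near 0. Set

$$\lambda(s)=\lambda_0(s)+\sum_{j\ge2}j^3\lambda_0\big(j^6(|s|-j)\big).$$

The terms have disjoint supports and the sum is locally finite, so $\lambda$ is smooth, even and equal to 1 near 0. The $j$th term contributes $O(j^{-2})$ to $\int(1+|s|)|\lambda(s)|\,ds$, so Definition 1 is satisfied. It contributes the constant $2\int\lambda_0^2$ to $\int\lambda^2$, so $\lambda$ is not square integrable. By Plancherel's theorem, neither is $K$. $\square$
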